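# One reward model for every budget: Best-of-N without overoptimization from logged data

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ (BoN) sampling returns the highest-scoring of $N$ responses. With an imperfect score, its true reward can peak and then fall, so existing methods tune $N$ or regularize the selection step. We show that logged data suffice to repair the score itself. Given $n$ logged rewards, sample access to the reference model, and any finite class $\Pi$ of selection algorithms, we learn a single randomized score with three properties. They hold with high probability, without assuming that any judge is accurate. (i) The true reward of BoN is nondecreasing in $N$, over all $N$. (ii) The mean selected score is a lower bound on the true reward. (iii) Plain BoN matches every algorithm in $\Pi$, at that algorithm's budget $B$ and at every larger budget, up to $O(\sqrt{B\log(M|\Pi|)/n}+B/M)$. Here $M$ is the number of unlabeled reference samples that the score consults. Both terms are minimax optimal when $|\Pi|\ge M$. The reference samples are necessary: in the worst case, even for one binary judge and arbitrarily many logs, overoptimization can be removed at vanishing cost if and only if $M/B\to\infty$.

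## 1 Introduction

*Inference-time alignment* improves a fixed generative model by sampling several responses and choosing among them. The standard method is BoN, which keeps the response that a reward model or judge scores highest. Its standard failure is *reward overoptimization*: as $N$ grows, the score keeps rising while the true reward falls (Gao et al., 2023).

Schweisthal et al. (2026) showed that this failure can be measured from logs. The rank of a logged response among fresh samples gives an unbiased importance weight for BoN, and they use these weights to choose $N$. The score itself remains open to overoptimization. We ask whether the same data can produce a score that is safe and competitive at every budget. There are two obstacles.

***Challenge ①: Logs do not cover large budgets.*** Only about $n/N$ logs are informative about BoN at budget $N$, yet a guarantee for all budgets must include $N\gg n$. Calibration across prompts does not settle the matter, because BoN compares responses within a prompt. ⇒ *Safety has to follow from the structure of the score.*

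***Challenge ②: Different budgets favor different algorithms.*** One judge may be best at $N=4$, another at $N=64$, and majority voting at $N=256$. A reward model must commit to one ordering before $N$ is known. ⇒ *Conflicting algorithms, some not given by any score, have to be merged into one ranking.*

**We construct a score that overcomes both obstacles, and we determine the data and sampling that it requires.**

① **Construction** (→ Section 4). Every mixture of selection algorithms can be reproduced exactly by one random ranking of a sample pool. This identity lets an online learner find a single ranking that competes with all algorithms at their own budgets. We then tie neighboring ranks until the logs certify every remaining distinction.

② **Limits** (→ Section 5). We prove matching lower bounds in the number of logs and in the pool size. We also show that an ordinary reward model, which sees only a prompt and a response, cannot have these guarantees.

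Our **contributions** are: **(1)** a single learned score under which BoN never overoptimizes and matches an arbitrary class of selection algorithms (Theorem 4.2); **(2)** the minimax rate for this problem (Theorem 5.1); and **(3)** a proof that reference samples are needed at scoring time (Theorem 5.2).

## 2 Related work

**Mitigating overoptimization.** Khalaf et al. (2025) and Schweisthal et al. (2026) tune the budget for a given score. Huang et al. (2025) and Sriraman & Block (2026) give regularized selection rules whose regret bounds do not degrade with $N$. These bounds are governed by the error of the given proxy, and the regularization must be tuned. All these rules can be placed in our class $\Pi$.

Closest to our second step is *Nonmonotone Scaling of Best-of-N under Reward Misalignment* (2026). It pools score intervals of a given proxy using a least concave majorant, and shows that the result is optimal among score-monotone rules. This device goes back to Myerson's (1981) ironing, and we do not claim it. Our problem is to learn the ordering itself, against rules that need not share any score, from one label per prompt.

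**One predictor for many objectives.** Our goal is analogous to omniprediction (Gopalan et al., 2022), which Kim & Perdomo (2023) study with randomized treatment data. Our first step follows the two-player approach of that literature (Okoroafor et al., 2025; Gibbs & Tibshirani, 2025), with the update of Gaillard et al. (2014). Its exact best response comes from the majorization form of Border's theorem on auctions (Border, 1991; Hart & Reny, 2015). Our second step uses penalized isotonic fitting in the spirit of Gao, Han & Zhang (2020). Per-prompt normalization by reference samples appears in Balashankar et al. (2025). To our knowledge, its necessity had not been proved.

## 3 Problem setup

We use the model of Schweisthal et al. (2026), with bounded rewards. A prompt $X$ receives a response $A\sim\pi_b(\cdot\mid X)$ from a countable set, and a reward $Y\in[0,1]$ with mean $\mu(X,A)$. We observe $n$ i.i.d. logs $(X,A,Y)$. We can sample from $\pi_b(\cdot\mid x)$, but we can neither evaluate it nor obtain new rewards. If $Y$ records a preference over an independently drawn opponent, all values below are win rates.

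**Selection rules.** A *selection rule* $\pi$ with budget $N_\pi$ receives a prompt and $N_\pi$ i.i.d. responses, and returns one of them. Its value $V(\pi)$ is the expected reward of that response. Examples include BoN with any judge or ensemble, regularized BoN, majority voting, and tournaments with a pairwise judge. The benchmark class $\Pi$ is finite, nonempty and independent of the logs. Its members may be trained on other data.

**Scores.** A *score with pool size $M$* is a randomized procedure that, given $(x,a)$, draws at most $M$ fresh responses to $x$ and returns a real number. Ordinary reward models have $M=0$. Each candidate is scored once, independently of the others, and BoN breaks ties uniformly. We write $V_N(s)$ for the true value of BoN with score $s$. We write $P_N(s)$ for its *proxy value*, the expected maximum of the $N$ scores.

**Faithful scores.** A *score-driven optimizer* draws scored responses $(A_i,S_i)_{i\ge1}$ and chooses an index $I$ using only the scores and its own randomness. BoN, soft BoN, rejection sampling and score-based stopping are examples. Some restriction on optimizers is needed, since no nontrivial proxy is unhackable over all policies (Skalse et al., 2022).

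**Definition 3.1.** A score with finitely many values is *faithful* if $S=s(X,A)$ is independent of $X$ and $m(z)=\mathbb E[Y\mid S=z]$ is nondecreasing.

**Lemma 3.2.** *For a faithful score, every score-driven optimizer has value $\mathbb E[m(S_I)]$. Hence an optimizer that selects a stochastically larger score has at least as large a true value.*

*Proof.* Given $X$, the scored responses are i.i.d., and the law of a score does not depend on $X$. Thus $(S_j)_{j\ne i}$ is independent of $(X,A_i,S_i)$. It follows that $\mathbb E[\mu(X,A_i)\mid (S_j)_{j\geq1}]=m(S_i)$. Sum over the events $\{I=i\}$. ∎

## 4 Learning one score for every budget

Fix $\delta\in(0,1)$ and a pool size $M\ge\max_{\pi\in\Pi}N_\pi$. Set

$$T=\lfloor n/2\rfloor,\qquad L=2\log(2M|\Pi|/\delta),\qquad \kappa=2\sqrt{L/T}.$$

Each of the two steps uses its own $T$ logs.

### 4.1 Merging selection rules into one ranking

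Consider a pool $\mathbf a=(a_1,\dots,a_M)$ of responses to $x$. Run $\pi$ on $N_\pi$ positions drawn uniformly without replacement, and let $v^\pi_j(x,\mathbf a)$ be the probability that it returns position $j$. Also let

$$h^N_r=\binom{M-r}{N-1}\Big/\binom MN,\qquad r\in[M].$$

This is the probability that $r$ is the smallest element of a uniform $N$-subset of $[M]$. Rank 1 is best, so $h^N$ is the selection vector of BoN on a ranked pool.

**Proposition 4.1 (Exact merging).** *For all weights $p_\pi\ge0$ and all $(x,\mathbf a)$, there is a doubly stochastic matrix $D(x,\mathbf a)$ such that*

$$\sum_{\pi}p_\pi v^\pi(x,\mathbf a)=D(x,\mathbf a)\sum_\pi p_\pi h^{N_\pi}.\tag{1}$$

*Proof.* A rule can return a position in a set $E$ only if its input meets $E$. Therefore $\sum_{j\in E}v^\pi_j\le\sum_{r\le|E|}h_r^{N_\pi}$, with equality for $E=[M]$. Every $h^N$ is nonincreasing, so $\sum p_\pi h^{N_\pi}$ majorizes $\sum p_\pi v^\pi$. By the Hardy–Littlewood–Pólya theorem, if $h$ majorizes $v$, then $v=Dh$ for a doubly stochastic $D$. ∎

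We fix the standard construction of $D$ by sorting and at most $M-1$ pairwise averaging steps (Marshall et al., 2011, Chapter 2).

Any such map $D$ assigns a **rank** to a single response. Place the response at a uniform position $J$, fill the other positions with fresh samples, and draw $R$ from row $J$ of $D(x,\mathbf a)$. Since the columns sum to one, the rank of a reference response is exactly uniform on $[M]$ for every prompt.

> **Step 1 (Merge).** Set $W_{1,\pi}=1$ and $\eta_\pi=\frac12\sqrt{L/(N_\pi T)}$. For $t=1,\dots,T$:
>
> 1. Let $D_t$ be the map in (1) for the weights $p_\pi=\eta_\pi W_{t,\pi}$.
> 2. Place the $t$-th logged response at a uniform position $J_t$ of an otherwise fresh pool. On this pool, compute $Z_{t,\pi}=MY_t\,(v^\pi-D_th^{N_\pi})_{J_t}$.
> 3. Set $W_{t+1,\pi}=W_{t,\pi}(1+\eta_\pi Z_{t,\pi})$.
>
> Return the rank defined by $\bar D=T^{-1}\sum_tD_t$.

The variable $Z_{t,\pi}$ is an off-policy estimate of the advantage of $\pi$ over the current ranking. For a BoN rule, $Mv^\pi_{J_t}$ is the pooled weight of Schweisthal et al. Identity (1) makes the weighted sum of these advantages exactly zero in every round.

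### 4.2 Keeping only certified distinctions

Rank the second set of $T$ logged responses using $\bar D$. Let $\hat\Theta$ be the piecewise linear function on $[0,1]$ with

$$\hat\Theta(r/M)=\frac1T\sum_iY_i\mathbf 1\{R_i\le r\},\qquad r=0,\dots,M.$$

Let $\mathcal V$ be the set of grid points where $\hat\Theta$ equals its least concave majorant. For knots $Q=\{0=q_0<\dots<q_k=1\}\subseteq\mathcal V$, define the block lengths and empirical block means

$$\ell_j=q_j-q_{j-1},\qquad \hat m_j=\big(\hat\Theta(q_j)-\hat\Theta(q_{j-1})\big)/\ell_j.$$

> **Step 2 (Certify).** Choose $Q\subseteq\mathcal V$ to maximize $\sum_{j=1}^k\ell_j\hat m_j^2-2\kappa^2k$. The score $\hat s$ of a response whose rank satisfies $q_{j-1}<R/M\le q_j$ is
>
> $$z_j=\hat m_j-\frac{\kappa}{\sqrt{q_j}+\sqrt{q_{j-1}}}.$$

Step 2 is a dynamic program. For BoN benchmarks, $v^\pi$ has a closed form, so training and scoring take time polynomial in $n$, $M$ and $|\Pi|$. For general rules, $v^\pi$ is a finite average that needs no further generations but may be costly to compute.

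### 4.3 Theoretical guarantees

**Theorem 4.2 (One score for every budget).** *Suppose $ML\le T$. For every prompt distribution, reference model and reward distribution, the following statements hold simultaneously with probability at least $1-\delta$.*

***(a) No overoptimization.*** *The score $\hat s$ is faithful. In particular,*

$$V(\pi_b)=V_1(\hat s)\le V_2(\hat s)\le V_3(\hat s)\le\cdots.$$

***(b) The proxy certifies the reward.*** *For every $N\ge1$,*

$$0\le V_N(\hat s)-P_N(\hat s)\le4\sqrt{NL/T}.$$

***(c) Plain BoN matches every benchmark.*** *For every $\pi\in\Pi$ and every $N\ge N_\pi$,*

$$V_N(\hat s)\ge P_N(\hat s)\ge V(\pi)-\varepsilon_\pi,\qquad \varepsilon_\pi=11\sqrt{\frac{N_\pi L}{T}}+\frac{N_\pi}{2M}.$$

The proof is in Appendices A.1–A.2. Part (a) has no error term and no upper limit on $N$, so it gives a finite-sample no-harm guarantee for every budget. In part (c), the error depends on the budget of the benchmark and does not grow with the deployed budget. If $M$ is of order $T/L$, the first term of $\varepsilon_\pi$ absorbs the second.

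The proxy value is available in closed form:

$$P_N(\hat s)=\sum_jz_j\big[(1-q_{j-1})^N-(1-q_j)^N\big].$$

A user can therefore choose how hard to optimize without returning to the logs.

**Corollary 4.3 (Downstream choices).** *On the same event, the following hold.*

*(a) For every cost function $c$, a maximizer $\hat N$ of $P_N(\hat s)-c(N)$ over $N\le M$ satisfies*

$$V_{\hat N}(\hat s)-c(\hat N)\ge\max_{\pi\in\Pi}\{V(\pi)-c(N_\pi)-\varepsilon_\pi\}.$$

*(b) For $\beta>0$, let $\pi_\beta$ draw scored responses until it accepts one, with acceptance probability $e^{(S-z_1)/\beta}$. Then $V(\pi_\beta)$ is nonincreasing in $\beta$, and*

$$V(\pi_\beta)-\beta\,\mathbb E_X\mathrm{KL}(\pi_\beta\|\pi_b)\ge\max_{\pi\in\Pi}\{V(\pi)-\beta\log N_\pi-\varepsilon_\pi\}.$$

## 5 How many logs and reference samples are necessary

In this section, a *learner* is any algorithm that uses $n$ logs and a bounded number of model calls during training. The letter $c$ denotes a positive absolute constant.

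### 5.1 Both error terms are optimal

**Theorem 5.1 (Lower bounds).** *Let $N\ge2$.*

***(a) Logs.*** *For every $K\ge2$, there is a class $\Pi$ of at most $K$ BoN rules with budget $N$ such that every learner, whatever policy $\hat\pi$ it outputs, has an instance with*

$$\mathbb E\Big[\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big]\ge c\min\Big\{1,\sqrt{N\log K/n}\Big\}.$$

***(b) Pool size.*** *For every $M\ge N$, there is a single rule $\pi$ with budget $N$ such that, for every $n$, every learner that outputs a score with pool size $M$ has an instance with*

$$\mathbb E[V(\pi)-V_N(\hat s)]\ge cN/M.$$

Suppose $|\Pi|\ge M$, as when $\Pi$ has a rule for each budget up to $M$. With $\delta=1/M$, Theorem 4.2 gives expected error $O(\sqrt{N\log|\Pi|/n}+N/M)$ against benchmarks of budget $N$. This is therefore the minimax rate. The lower bounds concern one known budget, so serving all budgets and excluding overoptimization cost only a constant factor.

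### 5.2 Ordinary reward models are not enough

The rule in Theorem 5.1(b) uses pairwise comparisons. One might hope to avoid reference samples when the benchmark is already BoN with an ordinary judge. The next result rules this out.

**Theorem 5.2 (Reference samples are necessary).** *Let the responses be $\{0,1\}$ and the judge be $s(x,a)=a$. Let $N\ge2$, $M\ge0$ and $N'=288(M+N)$. For every $n$, every learner that outputs a score $\hat s$ with pool size $M$ has an instance on which*

$$\mathbb E[V_N(s)-V_N(\hat s)]\ge c\Big(\frac N{M+N}\Big)^2\qquad\text{or}\qquad\mathbb E[V_{N'}(\hat s)]\le V(\pi_b)-\frac1{20}.$$

*This remains true if all candidates additionally share a random seed and a pool of $M$ reference samples.*

For $M=0$, every method of training a reward model either gives up a constant at budget $N$ or falls below the reference model at budget $288N$. Together, Theorems 4.2 and 5.2 show that, given enough logs, overoptimization can be removed at vanishing worst-case cost at budget $N$ **if and only if $M/N\to\infty$**.

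**Conclusion.** Logs that can measure overoptimization can also remove it, with one score that serves every budget at the minimax rate. The main **limitation** is the cost of scoring, which is $M-1$ generations per response. A user who knows the budget and can change the selection algorithm saves generations by choosing directly from $\Pi$. Our guarantees also average over prompts, and they do not cover optimizers that inspect the response or rescore it repeatedly. Reducing the expected scoring cost, and competing with prompt-specific allocations of an average budget, remain open.

## A Proofs

### A.1 The merged ranking

For the rank defined by $D$, write $\theta_r(D)=\mathbb E[Y\mid R=r]$. Let $g^N$ be the law of the minimum of $N$ independent uniform elements of $[M]$.

**Lemma A.1.** *If $ML\le T$, then with probability at least $1-\delta/2$, every $\pi\in\Pi$ satisfies*

$$\langle g^{N_\pi},\theta(\bar D)\rangle\ge V(\pi)-4\sqrt{N_\pi L/T}-N_\pi/(2M).$$

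*Proof.* Fix $\pi$ and abbreviate $N=N_\pi$ and $\eta=\eta_\pi$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. These rounds determine the map $D_t$.

**Moments.** Given the prompt, the pool in round $t$ is i.i.d. The position $J_t$ is uniform and independent of the prompt and the pool. Given all three, $Y_t$ has mean $\mu(X_t,a_{J_t})$. Hence

$$\mathbb E_t[MY_tv^\pi_{J_t}]=\mathbb E\sum_jv^\pi_j\mu(X,a_j)=V(\pi).$$

Ranks are uniform, so $\mathbb E_t[MY_t(D_t)_{J_t,r}]=\theta_r(D_t)$. Therefore

$$\Delta_t:=\mathbb E_tZ_{t,\pi}=V(\pi)-\langle h^N,\theta(D_t)\rangle.$$

Both $v^\pi$ and $D_th^N$ are probability vectors with entries at most $N/M$. Thus $Mv^\pi_{J_t}$ and $M(D_th^N)_{J_t}$ lie in $[0,N]$ and have mean one. It follows that $|Z_{t,\pi}|\le N$ and $\mathbb E_tZ_{t,\pi}^2\le2N$. Since $NL\le T$, we also have $|\eta Z_{t,\pi}|\le1/2$.

**Conservation of weight.** By (1), $\sum_{\pi}\eta_\pi W_{t,\pi}Z_{t,\pi}=0$. The weights are positive and their sum is constant, so $W_{T+1,\pi}\le|\Pi|$.

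**Concentration.** For $|u|\le1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. Hence

$$\mathbb E_t(1+\eta Z_{t,\pi})^{-1}\le\exp(-\eta\Delta_t+4\eta^2N).$$

By iterated conditioning, $W_{T+1,\pi}^{-1}\exp(\eta\sum_t\Delta_t-4\eta^2NT)$ has mean at most one. By Markov's inequality, except with probability $e^{-L/2}$,

$$\eta\sum_t\Delta_t\le4\eta^2NT+\log|\Pi|+L/2\le2L.$$

Because $\theta(D)$ is linear in $D$, this gives $V(\pi)-\langle h^N,\theta(\bar D)\rangle\le4\sqrt{NL/T}$. The union bound over $\Pi$ costs $|\Pi|e^{-L/2}\le\delta/2$.

**Independent ranks.** Draw $N$ independent uniform elements of $[M]$, and let $d$ be the number of distinct values. Add $N-d$ further elements uniformly to obtain a uniform $N$-set. Given this set and $d$, the original values form a uniform $d$-subset of it. The two minima therefore differ with probability

$$\frac{\mathbb E(N-d)}N\le\frac1{NM}\binom N2\le\frac N{2M}.$$

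This bounds the total variation distance between $g^N$ and $h^N$. Since $\theta_r\in[0,1]$, the lemma follows. ∎

### A.2 Proof of Theorem 4.2

Condition on Step 1. Let $\Theta$ be piecewise linear with $\Theta(r/M)=\mathbb E[Y\mathbf 1\{R\le r\}]$. For a function $F$, let $F^Q$ be its linear interpolation at the selected knots.

**Uniform deviation bound.** For an interval of ranks with probability $\ell$, the variable $Y\mathbf 1\{R\in\text{interval}\}$ lies in $[0,1]$ and has second moment at most $\ell$. By Bernstein's inequality, its empirical mean is within $\sqrt{2\ell L/T}+L/(3T)$ of its expectation, except with probability $2e^{-L}$.

There are at most $M^2$ intervals, and each has $\ell\ge1/M\ge L/T$. Thus, with probability at least $1-\delta/2$, all grid points $q<q'$ satisfy

$$\big|(\hat\Theta-\Theta)(q')-(\hat\Theta-\Theta)(q)\big|\le\kappa\sqrt{q'-q}.\tag{2}$$

We work on this event and on the event of Lemma A.1. Taking $q=0$ and using concavity of the square root gives $|\hat\Theta-\Theta|\le\kappa\sqrt{\cdot}$ on all of $[0,1]$.

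**Consequences of optimality.** All knots lie on a concave function, so $\hat m_1\ge\dots\ge\hat m_k$. Splitting a block into parts with lengths $\ell,\ell'$ and means $\hat m\ge\hat m'$ increases $\sum_j\ell_j\hat m_j^2$ by

$$\frac{(\hat m-\hat m')^2}{1/\ell+1/\ell'}=d^2\Big(\frac1\ell+\frac1{\ell'}\Big),$$

where $d$ is the height of $\hat\Theta$ above the block's chord at the split point.

Removing a knot cannot improve the objective. Therefore

$$\hat m_j-\hat m_{j+1}\ge\kappa\sqrt{2/\ell_j+2/\ell_{j+1}}\ge\kappa\big(\ell_j^{-1/2}+\ell_{j+1}^{-1/2}\big).\tag{3}$$

Adding a knot $q\in\mathcal V$ cannot improve it either, so $d^2\le2\kappa^2\ell\le2\kappa^2q$. The difference between the concave majorant and $\hat\Theta^Q$ is linear between consecutive points of $\mathcal V$. Concavity of the square root then yields

$$\hat\Theta\le\hat\Theta^Q+\sqrt2\,\kappa\sqrt{\cdot}\quad\text{on }[0,1].\tag{4}$$

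**Part (a).** Let $m_j$ be the true mean reward in block $j$. By (2), $|m_j-\hat m_j|\le\kappa\ell_j^{-1/2}$, so (3) gives $m_j\ge m_{j+1}$. Also $0<\hat m_j-z_j\le\kappa\ell_j^{-1/2}$, so (3) gives $z_j>z_{j+1}$. The rank is uniform for every prompt. Thus $\hat s$ is faithful, and Lemma 3.2 applies.

**Part (b).** For absolutely continuous $F$ with $F(0)=0$, define

$$\Phi_N(F)=\int_0^1N(1-q)^{N-1}F'(q)\,dq.$$

We have $\Phi_1(F)=F(1)$. For $N\ge2$, integration by parts gives $\Phi_N(F)=N\,\mathbb EF(U)$ with $U\sim\mathrm{Beta}(1,N-1)$. Hence $\Phi_N$ preserves pointwise inequalities, and Jensen's inequality gives $\Phi_N(\sqrt\cdot)\le\sqrt N$.

Let $\Lambda=(\hat\Theta-\kappa\sqrt\cdot)^Q$. On block $j$, the slopes of $\Theta^Q$ and $\Lambda$ are $m_j$ and $z_j$. BoN selects this block with probability $(1-q_{j-1})^N-(1-q_j)^N$. By Lemma 3.2,

$$V_N(\hat s)=\Phi_N(\Theta^Q),\qquad P_N(\hat s)=\Phi_N(\Lambda).$$

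By (2), $0\le\Theta^Q-\Lambda\le2\kappa\sqrt\cdot$. Applying $\Phi_N$ proves (b).

**Part (c).** By (4) and (2),

$$\Lambda\ge\hat\Theta^Q-\kappa\sqrt\cdot\ge\Theta-(2+\sqrt2)\kappa\sqrt\cdot.$$

Moreover, $\Phi_N(\Theta)=\langle g^N,\theta(\bar D)\rangle$, and $P_N(\hat s)$ is nondecreasing in $N$. For $N\ge N_\pi$, it follows that

$$P_N(\hat s)\ge P_{N_\pi}(\hat s)\ge\langle g^{N_\pi},\theta(\bar D)\rangle-7\sqrt{N_\pi L/T}.$$

Lemma A.1 completes the proof. ∎

### A.3 Proof of Corollary 4.3

For (a), use $V_{\hat N}(\hat s)-c(\hat N)\ge P_{\hat N}(\hat s)-c(\hat N)\ge P_{N_\pi}(\hat s)-c(N_\pi)$ and Theorem 4.2(c).

For (b), the accepted pair $(A_I,S_I)$ has density $w_j\propto e^{z_j/\beta}$ on block $j$, relative to a scored reference response. The normalizing constant is the same for every prompt. Decreasing $\beta$ makes $S_I$ stochastically larger, so Lemma 3.2 gives monotonicity.

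The $w_j$ are positive and decreasing, and $\Theta^Q-\Lambda$ is nonnegative and vanishes at zero. Summation by parts gives

$$V(\pi_\beta)-\mathbb ES_I=\sum_jw_j\ell_j(m_j-z_j)\ge0.$$

By data processing, the response KL divergence at each prompt is at most $\mathrm{KL}(S_I\|S)$. By the Gibbs variational principle, the law of $S_I$ maximizes the mean score minus $\beta$ times this divergence. The maximum of $N$ scores has density at most $N$ relative to $S$. Hence

$$\mathbb ES_I-\beta\,\mathrm{KL}(S_I\|S)\ge P_N(\hat s)-\beta\log N.$$

Take $N=N_\pi$ and apply Theorem 4.2(c). ∎

### A.4 Reduction to an unseen prompt

Call a reference distribution together with a reward function a *type*, and fix a prior on finitely many types. Let prompts be uniform on $[n_X]$, with types drawn independently from this prior.

A learner with $n$ logs and at most $n'$ training calls touches at most $n+n'$ prompts. Given its transcript, the types of all other prompts still follow the prior. The test prompt is untouched with probability at least $1-(n+n')/n_X$.

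Suppose that a linear inequality between prior-averaged values holds for every fixed score. It then holds in expectation for the learned score, up to an error that vanishes as $n_X\to\infty$. By averaging, it holds with that error for some fixed assignment of types. For Theorems 5.1(b) and 5.2, it therefore suffices to consider a fixed score and one prompt of random type.

### A.5 Proof of Theorem 5.1

**Part (a).** Take $d=\lfloor\log_2K\rfloor$ equally likely prompts. The responses $+1,-1,0$ have probabilities $\frac1{2N},\frac1{2N},1-\frac1N$. For $\sigma\in\{\pm1\}^d$, let rewards be Bernoulli with mean

$$\mu_\sigma(x,a)=\tfrac12+\Delta\sigma_xa,\qquad\Delta=\tfrac1{16}\min\{1,\sqrt{dN/n}\}.$$

Let $\Pi$ consist of BoN with the judges $s_\sigma(x,a)=\sigma_xa$. The correct judge has value

$$\tfrac12+\Delta\big[1-(1-\tfrac1{2N})^N-(2N)^{-N}\big]\ge\tfrac12+0.33\Delta.$$

Model calls carry no information about $\sigma$. Flipping one coordinate changes the law of the logs by KL divergence at most $17n\Delta^2/(dN)$. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\sigma$, we thus have $\mathbb E[\sigma_x(\hat\pi(+1\mid x)-\hat\pi(-1\mid x))]\le1/4$ for every $x$. The average regret is at least $0.08\Delta$.

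**Part (b).** We construct responses that reveal their relative quality and almost nothing else. Let $K$ and $B$ be large integers. We first let $B\to\infty$ and then $K\to\infty$. All errors are uniform over scores, so sufficiently large finite values work.

*Construction.* A type consists of uniformly random distinct identifiers $\iota_1,\dots,\iota_K\in[B]$ and independent uniform strings $\xi_1,\dots,\xi_K\in\{0,1\}^B$. The $i$-th *live* response is $(\iota_i,\xi_i')$. Here $\xi_i'$ is $\xi_i$ with bit $\iota_j$ overwritten by $\mathbf 1\{j<i\}$ for each $j\ne i$. This response has probability $1/(NK)$ and reward $i/K$. A null response has the remaining probability and reward zero.

Two live responses can be compared by reading one string at the other's identifier. A single rule $\pi$ therefore returns the best candidate under every type.

With probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$, exactly two candidates are live. Condition on this event. The regret is at least their reward gap whenever the worse one beats the better one.

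*The scores can only use relative order.* We may assume that each score draws all $M$ samples. Call a candidate together with its samples a *view*. Condition on the response indices in the two views. Except with probability $O(M^2/K)$, no live index is repeated, and we assume this. Given all identifiers, the two scores $S_1,S_2$ are then independent.

Define $\tilde S_1$ like $S_1$, but overwrite only the bits at identifiers belonging to the first view. Fix those identifiers and a half-line $H\subset\mathbb R$. Then $\mathbb P(\tilde S_1\in H)$ is the mean of a $[0,1]$-valued function $f$ of the view's remaining uniform bits.

Given all identifiers, $\mathbb P(S_1\in H)$ is the mean of $f$ with a set $E$ of bits fixed. Here $|E|\le K^2$, and each bit lies in $E$ with probability at most $K/(B-K)$. In the Fourier–Walsh basis, the two means differ by at most $\sum_{\emptyset\ne U\subseteq E}|\hat f(U)|$. By Cauchy–Schwarz and Parseval, the expectation of this sum is at most

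$$2^{K^2/2}\sqrt{K/(B-K)}\longrightarrow0.$$

Apply this bound to the open and closed half-lines at the $j/r$-quantiles of $\tilde S_1$, for $0<j<r$. The Kolmogorov distance between the conditional laws of $S_1$ and $\tilde S_1$ is at most $1/r$ plus the sum of these discrepancies. Since $r$ is arbitrary, its expectation tends to zero. The same holds for the second view.

Replacing one of two independent scores changes the probability that it wins by at most this Kolmogorov distance. We may therefore compare $\tilde S_1$ and $\tilde S_2$ instead. The identifiers of the two views are independent up to $o(1)$ in total variation. After averaging over them, the law of $\tilde S_i$ depends only on the *pattern* of its view: which entries are null, and how the live entries are ordered. Up to $o(1)$, the comparison is thus a randomized function of the two patterns.

*Patterns cannot resolve small gaps.* Generate each live index as $\lceil Ku\rceil$ with $u$ uniform on $[0,1]$. As $K\to\infty$, we may treat $u$ as the reward. Given a candidate's value $u$, each of its $M$ samples is null, worse or better with probabilities $1-\frac1N,\frac uN,\frac{1-u}N$. The rest of the pattern carries no information about $u$.

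For $u,u'\in[\frac14,\frac34]$, the pattern laws under $(u,u')$ and $(u',u)$ have KL divergence at most $\frac{32}3\frac MN(u-u')^2$. Put $\gamma=\frac15\sqrt{N/M}$. If $|u-u'|\le\gamma$, their total variation distance is at most $1/2$. Every comparison then errs with average probability at least $1/4$.

The pairs in $[\frac14,\frac34]^2$ with $\gamma/2\le|u-u'|\le\gamma$ have measure at least $\gamma/4$. The regret is therefore at least

$$\frac1{2e}\cdot\frac\gamma4\cdot\frac\gamma2\cdot\frac14-o(1)\ge c\,\frac NM.$$

Appendix A.4 completes the proof. ∎

### A.6 Proof of Theorem 5.2

Put $p=1/(6(M+N))$, so that $N'=48/p$. Response 0 always has reward $1/2$. There are two types:

| Type | Prior probability | $\pi_b(1)$ | Reward of response 1 |
|---|---|---|---|
| $G$ | $1/4$ | $p$ | $1$ |
| $H$ | $3/4$ | $p/48$ | $0$ |

A policy that returns response 1 with probabilities $\alpha_G,\alpha_H$ under the two types has value

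$$\tfrac12+\tfrac18\alpha_G-\tfrac38\alpha_H.\tag{5}$$

In particular, $V(\pi_b)\ge1/2$.

**The types produce comparable scores.** Fix a score, and append an independent uniform tie-breaker to each of its values. Let $\omega$ be the shared seed and pool. The law of $M$ samples under $H$ is at most $\lambda=(1-p)^{-M}$ times their law under $G$. The same domination holds for $\omega$, and for the score of either response given $\omega$. Bernoulli's inequality gives $\lambda^3\le2$.

Let $\tau(\omega,z)$ be the probability under $G$, given $\omega$, that the score of response 0 beats $z$. With $S$ the score of response 1, define

$$\phi(j)=\mathbb E_G\min\{1,j\,\tau(\omega,S)\}.$$

Then $\phi(N')\le(N'/N)\phi(N)$.

Let $e_G(j)$ and $e_H(j)$ be the probabilities that response 1 appears among $j$ candidates but response 0 is selected. Under $G$, restrict to the event that exactly one candidate equals 1. This gives

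$$e_G(N)\ge Np(1-p)^{N-1}\,\mathbb E_G[1-(1-\tau)^{N-1}]\ge Np\cdot\tfrac56\cdot\tfrac{1-1/e}2\,\phi(N)\ge\tfrac14Np\,\phi(N).$$

Under $H$, some 0 must beat the first candidate that equals 1. Use a union bound, and apply the domination to $\omega$, to $S$ and to the competing score. This gives

$$e_H(j)\le2\min\{1,jp/48\}\,\phi(j).$$

**Small regret forces harm.** BoN with the judge $s$ returns 1 whenever it appears. By (5),

$$\rho:=V_N(s)-V_N(\hat s)=\tfrac18e_G(N)-\tfrac38e_H(N)\ge\tfrac1{64}Np\,\phi(N).$$

Consequently, $\phi(N')\le3072\,\rho/(Np)^2$. At budget $N'$, we have $\alpha_G\le1$ and $\alpha_H\ge1-1/e-2\phi(N')$. Substituting into (5) yields

$$V(\pi_b)-V_{N'}(\hat s)+\frac{2304}{(Np)^2}\,\rho\ \ge\ \tfrac38(1-1/e)-\tfrac18\ >\ 0.112.$$

By Appendix A.4, every learner has an instance on which the left side has expectation at least $0.11$. Either the expected harm is at least $1/20$, or $\mathbb E\rho\ge0.06(Np)^2/2304$. Since $Np=N/(6(M+N))$, this proves the theorem. ∎
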